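# Minimax estimation over Hellinger neighborhoods of any radius: a square-root law for convex models

Claude

*Autonomous unpublished manuscript*

**Summary.** We study estimation of an arbitrary bounded real parameter when the sampling density lies within Hellinger distance $\varepsilon$ of the model. For convex models satisfying a second moment bound on the log-densities, the minimax error with $n$ observations is at most the identification bound at radius $(1+\delta)\varepsilon$ plus twice the uncontaminated minimax error at a reduced sample size. For fixed $\delta$ and a fixed moment bound, this sample size is of order $\min\{n,\max(\varepsilon^{-2},n^{1/2})\}$. This order cannot be improved over the class of such models. Up to constants, a single estimator attains the bound for all radii. The results extend to certain unions of nearly convex sets, and a version with an enlarged identification bound needs no convexity. The estimators are obtained from the minimax theorem and are not explicit.

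## 1. Introduction

Two difficulties arise when a model is only approximately true. The first is *sampling error*, which is present even when the model holds. The second is *lack of identification*: the sampling density may be close to several members of the model with different parameter values. One would like to know whether a problem in which both difficulties are mild can still be hard.

For Hellinger neighborhoods of radius $O(n^{-1/2})$, asymptotically minimax estimators were constructed by Beran (1981) in parametric models and by Park (1991) in semiparametric models; see also Rieder (1994). Park noted that his estimator fails on neighborhoods that shrink more slowly, because its truncation is governed by the sample size and not by the contamination. He asked whether this is a defect of the estimator or of the problem.

General results for larger neighborhoods are of two kinds. If the whole density can be estimated, one may use minimum distance estimators or robust tests [Donoho and Liu (1988), Birgé (2006), Baraud et al. (2017)]. In many such problems Chen et al. (2016, 2018) found that the minimax rate under gross errors is the larger of the uncontaminated rate and a modulus of continuity. If instead the parameter is a linear functional on a convex model, a modulus of continuity again governs the risk [Donoho and Liu (1991), Polyanskiy and Wu (2019)]. Neither approach covers a nonlinear parameter that can be estimated much more accurately than the density, which is a typical situation in semiparametric theory.

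Our subject is this general case. Let $R(n,\varepsilon)$ be the minimax error over Hellinger neighborhoods of radius $\varepsilon$, and let $\omega(\varepsilon)$ be the error that remains when the sampling density is known. For every bounded real parameter on a convex model satisfying the moment condition (C1) below, we prove
$$\max\{\omega(\varepsilon),R(n,0)\}\le R(n,\varepsilon)\le \omega((1+\delta)\varepsilon)+2R(c\,m(n,\varepsilon),0), \tag{1.1}$$
where $c$ depends only on $\delta\in(0,1]$ and the moment bound, and
$$m(n,\varepsilon)=\begin{cases} n, & \varepsilon\le n^{-1/2},\\ \varepsilon^{-2}, & n^{-1/2}\le\varepsilon\le n^{-1/4},\\ n^{1/2}, & n^{-1/4}\le\varepsilon .\end{cases}$$
No differentiability, entropy bound or preliminary estimator is assumed. The first two cases are elementary. The third says that, once the identification error is allowed for, robustness costs at most a squaring of the sample size, whatever the radius.

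The order of $m(n,\varepsilon)$ is best possible. In particular, there are convex models, depending on $n$, in which a Hellinger-Lipschitz parameter can be estimated at rate $n^{-1/2}$, while a neighborhood of radius $Cn^{-1/2}$ forces an error of order one. So, as regards minimax error over general models, breakdown beyond the root-$n$ scale is inherent, and (1.1) gives its worst extent. Knowledge of the radius, on the other hand, is not needed. Our formulation differs from Park's in two respects: the target is the parameter of the uncontaminated density, and the risk is uniform over the model. We do not study the efficiency constant.

The closest results known to us are in theoretical computer science. A nearly quadratic gap between testing and tolerant testing occurs for uniformity [Valiant and Valiant (2011)]. Chakraborty et al. (2022) showed that, up to logarithms, the gap is at most quadratic for permutation-invariant hypotheses on a finite set. For graph properties see Carenini and Seth (2026). These results start from a test that rejects every distant alternative, whereas an estimator carries no guarantee outside its model. Blanc and Valiant (2024) showed that a procedure already robust to distributional contamination can be made robust to sample-dependent contamination at polynomial cost. We start from a procedure with no robustness.

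Like Blanc and Valiant, we use the fact that conditioning on some observations makes further ones nearly independent [Montanari (2008), Raghavendra and Tan (2012)]. The additional idea here is to supply an uncontaminated sample as a set of corrections to the contaminated one. The corrections carry information of order only $\varepsilon^2$ per observation. This is why the loss in the radius is relative and no logarithm appears in (1.1).

Section 2 gives the definitions and lower bounds. Section 3 states the conditions and main theorems. Section 4 contains examples, including those that establish sharpness. The upper bounds are proved in Sect. 5.

## 2. Minimax bounds

Let $\mu$ be a probability measure on $(\mathscr X,\mathscr C)$. All distributions on $\mathscr X$, contaminated or not, have densities with respect to $\mu$ and are identified with them. Write $p^n$ for the $n$-fold product, $H(p,q)=\|p^{1/2}-q^{1/2}\|$ with the norm of $L^2(\mu)$, and TV for total variation distance. We often use
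$$\mathrm{TV}(p^n,q^n)\le n^{1/2}H(p,q).$$
Estimators may be randomized. Sample sizes are rounded down. From now on $c$ and $C$ are positive universal constants.

Let $\mathscr P$ be a set of densities and $\theta:\mathscr P\to\mathbb R$ a bounded function. For $0\le\varepsilon\le\sqrt2$, let $R(n,\varepsilon)$ be the infimum of the $r$ for which some estimator $T$ satisfies
$$q^n\{|T-\theta(p)|>r\}\le 1/4\quad\text{whenever } p\in\mathscr P,\ H(p,q)\le\varepsilon .$$
The *identification bound* is
$$\omega(\varepsilon)=\tfrac12\sup\{|\theta(p)-\theta(p')|:\ p,p'\in\mathscr P,\ H(p,q)\vee H(p',q)\le\varepsilon\text{ for some density }q\}.$$
Clearly $R(n,\varepsilon)\ge\max\{\omega(\varepsilon),R(n,0)\}$. The two-point argument gives
$$\omega(u)\le R(N,0)\quad\text{if } u<\tfrac14N^{-1/2}. \tag{2.1}$$
The median of five independent copies of an estimator reduces its failure probability from $1/4$ to less than $1/8$. Since $\sqrt5/18<1/8$, it follows that
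$$R(n,\varepsilon)\le R(N,0)\quad\text{if } n\ge5N\text{ and }\varepsilon\le\tfrac1{18}N^{-1/2}. \tag{2.2}$$

We shall need a way of turning one density into a nearby one. If $H(p,q)\le\eta$, put $w=\min(p/q,2)$, with $w=2$ where $q=0$, and $\rho=(p-2q)_+$. Then
$$p=wq+\rho,\qquad \int(w^{1/2}-1)^2q\le\eta^2,\qquad \int(w-1)^2q\le6\eta^2,\qquad\int\rho\le12\eta^2. \tag{2.3}$$
The last two bounds use $(w^{1/2}+1)^2\le6$, and $(p^{1/2}-q^{1/2})^2\ge p/12$ on $\{p>2q\}$.

The bound $\omega$ can be strengthened by adding to the model those densities that imitate it in samples of size $N$. Let $\mathscr P_N$ be the set of pairs $(\bar p,t)$ for which some finitely supported prior $\pi$ on $\mathscr P$ satisfies
$$\bar p=\int p\,d\pi,\qquad \mathrm{TV}\Big(\bar p^N,\int p^Nd\pi\Big)\le0.02,\qquad \pi\{\theta\le t\}\wedge\pi\{\theta\ge t\}\ge0.1 . \tag{2.4}$$
Define
$$\omega_N(\varepsilon)=\tfrac12\sup\{|t-t'|:\ (\bar p,t),(\bar p',t')\in\mathscr P_N,\ H(\bar p,q)\vee H(\bar p',q)\le\varepsilon\text{ for some }q\}.$$
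Point priors show that $\omega_N\ge\omega$.

**Theorem 2.1.** *For every model, $n\ge1$ and $0<\varepsilon\le\sqrt2$,*
$$R(n,\varepsilon)\ge\omega_{Cn}(\varepsilon/80).$$

*Proof.* Let $r>R(n,\varepsilon)$ and let $T$ be a corresponding estimator. Fix a density $q$ and a median $u$ of $T$ under $q^n$. Let $N=Cn$, and let $(\bar p,t)\in\mathscr P_N$, with prior $\pi$, satisfy $H(\bar p,q)\le\varepsilon/80$. It suffices to show that $|t-u|\le r$.

Use (2.3) to write $q=w\bar p+\rho$. We have
$$\|(wp+\rho)^{1/2}-p^{1/2}\|^2\le2\int(w^{1/2}-1)^2p+2\int\rho ,$$
and the right side has $\pi$-mean at most $26(\varepsilon/80)^2$. Call $p$ good if the left side is at most $\varepsilon^2/4$. Good densities have prior probability at least $0.98$. For them $\int(wp+\rho)\ge1/12$, and the normalization $q_p$ of $wp+\rho$ satisfies $H(p,q_p)\le\varepsilon$.

Process each of $N$ observations $Y$ by tossing a fair coin. On heads, retain $Y$ with probability $w(Y)/2$. On tails, draw a point from the subdensity $\rho/2$, producing nothing with the remaining probability. If $Y$ has density $p$, the output has subdensity $(wp+\rho)/4$. For $C$ large we obtain at least $150n$ outputs with probability at least $0.99$, both for good $p$ and for $\bar p$. Given their number, they are i.i.d. from $q_p$ and $q$, respectively.

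Let $A$ be the event that there are enough outputs and that $T\ge u$ on at least $3/8$ of the first $150$ blocks of size $n$. Hoeffding's inequality gives $\bar p^N(A)\ge0.98$. If $t<u-r$, it also gives $p^N(A)\le0.01$ for every good $p$ with $\theta(p)\le t$. These densities have prior probability at least $0.08$, so $\int p^N(A)\,d\pi<0.93$. This contradicts (2.4). The case $t>u+r$ is symmetric. ∎

## 3. Minimax estimation

Fix an integer $N\ge1$ and $\delta\in(0,1]$. We use two conditions on the model.

**(C1)** For some $\Lambda\ge1$, $\ \int p\,(\log_+p)^2d\mu\le\Lambda^2$ for all $p\in\mathscr P$.

**(C2)** $\mathscr P$ is a union of at most $e^N$ sets, called pieces, such that every finite mixture of members of one piece is within Hellinger distance $\delta/(100N^{1/2})$ of $\mathscr P$.

Condition (C1) holds for uniformly bounded densities and implies no Hellinger compactness. Every convex model satisfies (C2) with one piece, for all $N$ and $\delta$.

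### 3.1. Known radius

The main result is the following.

**Theorem 3.1.** *Assume* (C1) *and* (C2). *If $n\ge C\Lambda^2N^2/\delta^2$, then for every $\varepsilon\in[0,\sqrt2]$,*
$$R(n,\varepsilon)\le\omega((1+\delta)\varepsilon)+2R(N,0).$$

*Proof.* See Sect. 5.

Together with (2.2), this proves (1.1), with the constant there of order $\delta/\Lambda$.

Since $\omega$ has coefficient one, the theorem also gives exact asymptotics. Let $\mathscr P$ be convex and satisfy (C1). If $R(N,0)\to0$, then $R(n,\varepsilon)\to\omega(\varepsilon)$ at every continuity point of $\omega$. If $R(N,0)=O(N^{-b})$ and $\omega(\varepsilon)\sim A\varepsilon^a$ as $\varepsilon\to0$, with $A,a,b>0$, then
$$R(n,\varepsilon_n)\sim A\varepsilon_n^a\quad\text{whenever }\varepsilon_n\to0\text{ and }\varepsilon_n^an^{b/2}\to\infty .$$

For $\varepsilon\le n^{-1/2}$ the sample sizes on the two sides of (1.1) are of the same order. The next theorem deals with larger radii.

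**Theorem 3.2.** *For every $n$ and $n^{-1/2}\le\varepsilon\le1/4$, there are a convex model on a finite set, with densities in $[1/4,7/4]$, and a parameter with $|\theta|\le1$, such that*
$$R(n,\varepsilon)\ge1,\qquad \omega(u)\le Cu\ \text{ for all }u,$$
$$R(N,0)\le C\big(N^{-1/2}+n^{1/2}/N\big)\ \text{ for all }N\ge C\varepsilon^{-2}.$$

*Proof.* See Sect. 4.2.

If $\varepsilon_n\to0$ and $N/m(n,\varepsilon_n)\to\infty$, then in these models $\omega(K\varepsilon_n)+R(N,0)\to0$ for every fixed $K$, while $R(n,\varepsilon_n)\ge1$. So $m(n,\varepsilon)$ cannot be replaced by a quantity of larger order, even if all constants in (1.1) are increased.

### 3.2. Unknown radius

Here $\theta$ may take values in any compact metric space $(\Theta,d)$, with $R$ and $\omega$ defined through $d$. The constants do not depend on $\Theta$.

**Theorem 3.3.** *Assume* (C1), *and* (C2) *with $\delta=1$. Let $n\ge C\Lambda^2N^2$ and $\tau>0$. There is an estimator $T$ such that, for every $p\in\mathscr P$ and every density $q$, with $q^n$-probability at least $3/4$,*
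$$d(T,\theta(p))\le2\omega(3h)+19R(N_h,0)+\tau ,$$
*where $h=H(p,q)$ and $N_h=\max\{N,\min(n,h^{-2})/768\}$.*

For a convex model take $N$ of order $n^{1/2}/\Lambda$. Then, for fixed $\Lambda$, $N_h$ is of order $m(n,h)$. At the model the estimator has the accuracy of a sample of order $n$, and away from the model it adjusts to the contamination actually present.

### 3.3. Models without convexity

**Theorem 3.4.** *Assume only* (C1). *If $n\ge C\Lambda^2N^2/\delta^2$ and $0<\varepsilon\le\sqrt2$, then*
$$\omega_{Cn}(\varepsilon/80)\le R(n,\varepsilon)\le\omega_N((1+\delta)\varepsilon).$$

Thus in any model satisfying (C1), the enlarged identification bound determines the minimax error, up to a constant in the radius and a squaring of the sample size. Theorems 3.3 and 3.4 are proved in Sect. 5.

*Remark.* The upper bounds are existence statements. We give no efficient algorithm, and we do not claim that the dependence on $\Lambda$ and $\delta$ is optimal.

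## 4. Examples

### 4.1. Models that are convex in the nuisance parameter

Let $\mathscr P=\{f(\cdot,\vartheta,g)\}$, where $\vartheta$ ranges over a bounded subset of $\mathbb R^k$ and $g\in\mathscr G$. Suppose that $\{f(\cdot,\vartheta,g):g\in\mathscr G\}$ is convex for each $\vartheta$, and that
$$H(f(\cdot,\vartheta,g),f(\cdot,\vartheta',g))\le L|\vartheta-\vartheta'|^s$$
for some $L,s>0$. Partition the range of $\vartheta$ into cells of diameter at most $(\delta/(100LN^{1/2}))^{1/s}$. By joint convexity of $H^2$, a mixture over one cell is within $\delta/(100N^{1/2})$ of a mixture with a single value of $\vartheta$, and the latter belongs to $\mathscr P$. The number of cells is polynomial in $N$, so (C2) holds for all large $N$.

An instance is the symmetric location model with Lebesgue densities $g(x-\vartheta)$, $|\vartheta|\le1$, where $g\le L$, $\int x^2g\le L$ and $H(g,g(\cdot-u))\le L|u|^s$. Condition (C1) holds with $\mu$ the Cauchy law. The theorems then apply to every bounded real function of $(\vartheta,g)$.

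### 4.2. A least favorable convex model

We prove Theorem 3.2. Let $\mu$ be uniform on $\{-1,1\}\times\{1,\dots,k\}\times\{-1,1\}$, and put
$$p_{x,v}(y,i,z)=1+xy+\tfrac12v_iz,\qquad |x|\le\tfrac14,\quad v\in[-1,1]^k .$$
Write $\langle v,v'\rangle=k^{-1}\sum v_iv_i'$ and $|v|^2=\langle v,v\rangle$. Since the densities lie in $[1/4,7/4]$,
$$H(p_{x,v},p_{0,v})\le|x|,\qquad H^2(p_{x,v},p_{x',v'})\ge|v-v'|^2/28. \tag{4.1}$$

Let $M=2^{n+6}$. Draw two lists $V_+$ and $V_-$, each of $M$ independent uniform vectors in $\{-1,1\}^k$, and set $F_\pm=M^{-1}\sum_{v\in V_\pm}p_{0,v}^n$. This is a covering construction of the kind used by Wyner (1975). The two mixtures have the same expectation and $\int p_{0,v}^2=5/4$, so the Cauchy–Schwarz inequality gives
$$E\,\mathrm{TV}(F_+,F_-)\le\{(5/4)^n/M\}^{1/2}\le1/8 .$$
The probability that two of the $2M$ vectors have $|\langle v,v'\rangle|>0.1$ is at most $4M^2e^{-k/200}$. With $k=Cn$, we can therefore fix lists for which there is no such pair and $\mathrm{TV}(F_+,F_-)<1/2$.

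Let $\mathscr P$ be the convex hull of the vertices $p_{\varepsilon,v}$, $v\in V_+$, and $p_{-\varepsilon,v}$, $v\in V_-$. Define
$$\theta(p_{x,v})=\operatorname{sign}(x)\,(10|v|^2-9)_+ .$$

*Contaminated error.* The vertices have $\theta=\pm1$, and each is within $\varepsilon$ of the corresponding $p_{0,v}$. If $R(n,\varepsilon)<1$, the sign of an estimator would test $F_+$ against $F_-$ with both error probabilities at most $1/4$. This is impossible.

*Identification bound.* Suppose $\theta(p_{x,v})\ne0$, and represent $p_{x,v}$ with vertex weights $\lambda_j$. Then $0.9<|v|^2\le\max\lambda_j+0.1$. Hence one vertex, with vector $v^*$, has weight above $0.8$. It follows that $x$ has the sign of that vertex and $|x|\ge0.6\varepsilon$.

If $\theta(p_{x',v'})$ has the opposite sign, that vertex has weight below $0.2$ in $p_{x',v'}$. Therefore
$$|v-v'|\ge\langle v-v',v^*\rangle\ge0.78-0.3=0.48 .$$
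Also $|\theta|$ is $20$-Lipschitz in $v$. So in all cases $|\theta(p_{x,v})-\theta(p_{x',v'})|\le20|v-v'|$, and (4.1) gives $\omega(u)\le106u$.

*Uncontaminated error.* The $U$-statistic with kernel $4kzz'1\{i=i'\}$ is unbiased for $|v|^2$. The kernel has second moment $16k$, and its conditional mean given one argument is bounded by $2$. The variance is therefore at most $C(N^{-1}+kN^{-2})$. When $\theta\ne0$, the sample mean of $y$ has the sign of $x$ except with probability $\exp(-0.18N\varepsilon^2)$. When $\theta=0$, the sign is immaterial. Substituting these two estimates in $\theta$ gives the required bound. ∎

The example also shows that (C2) cannot simply be dropped from Theorem 3.1. Keep only the vertices and fix $\varepsilon=1/16$. Then $\omega(2\varepsilon)=0$ and $R(C,0)=0$, while $R(n,\varepsilon)\ge1$. Here $n$ can be as large as we please.

### 4.3. The integral of a squared density

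The preceding model depends on $n$. The loss of sample size also occurs in a fixed classical problem. Let $0<s<1/4$, let $\mathscr P$ consist of the densities on $[0,1]$ with $|p(x)-p(y)|\le|x-y|^s$, and let $\theta(p)=\int p^2$. This model is convex and its densities are bounded by $2$, so $\omega(\varepsilon)\le C\varepsilon$. It is known that $R(N,0)=O(N^{-4s/(4s+1)})$ [Bickel and Ritov (1988), Laurent (1996)].

**Proposition 4.1.** *For $\alpha\ge s$,*
$$R(n,n^{-\alpha})\ge n^{-2s(1+2\alpha)/(2s+1)-o(1)}.$$

If $s<1/8$ and $2s/(1-2s)<\alpha<1/(8s+2)$, this exceeds $\omega(n^{-\alpha})+R(n,0)$ by a power of $n$. Moreover, take $s$ small and $\alpha=3s$. A bound of order $\omega(C\varepsilon)+R(n^b,0)$ then requires
$$b\le(1+6s)(1+4s)/(2+4s),$$
which tends to $1/2$ as $s\to0$. So the exponent $1/2$ cannot be increased even within this family of fixed models.

*Proof.* We match moments, as in Lepski et al. (1999) and Wu and Yang (2016). Fix $\zeta>0$ and a large integer $D$. Put
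$$k=\lceil n^{(1+2\alpha+2\zeta)/(2s+1)}\rceil,\qquad a=k^{-s}/4,\qquad h=kn^{-1-\zeta}\ge1 .$$
Let $L_0,\dots,L_D$ be the Lagrange polynomials for the nodes $0,\dots,D$, and let
$$c_i=\tfrac12\{L_i(a/h)+L_i(-a/h)\}-L_i(0)=O(a^2/h^2).$$
The measures
$$\delta_0+\sum_i(c_i)_+\delta_{ih}\qquad\text{and}\qquad\tfrac12(\delta_a+\delta_{-a})+\sum_i(-c_i)_+\delta_{ih}$$
have the same moments of orders $0,\dots,D$. Call their normalizations $\nu_0$ and $\nu_1$.

Divide $[0,1]$ into $k$ equal cells, and let $\varphi_j$ be the tent function of height one on cell $j$. Draw $\xi_1,\dots,\xi_k$ independently from $\nu_0$ or from $\nu_1$. Let $p$ and $q$ be the normalizations of
$$\tilde p=1+\sum_j\xi_j1\{|\xi_j|\le a\}\varphi_j,\qquad\tilde q=1+\sum_j\xi_j\varphi_j .$$
Then $p\in\mathscr P$ and $\tilde q\ge\tilde p\ge3/4$. Since $E\int(\tilde q-\tilde p)=O(a^2/h)=o(n^{-2\alpha})$, we have $H(p,q)\le n^{-\alpha}$ with probability tending to one. Under $\nu_0$, $\theta(p)=1$. Under $\nu_1$, with probability tending to one, at least half of the $|\xi_j|$ equal $a$, and then $\theta(p)\ge1+ca^2$.

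A Poisson process with intensity $2n\tilde q$ supplies $n$ observations from $q$ with probability tending to one. It is the superposition of a process with the fixed intensity $2n(1-a\sum\varphi_j)$ and processes with intensities $2n(\xi_j+a)\varphi_j$. The latter depend on $\xi_j$ only through their counts, whose means are at most $\lambda=(D+1)n^{-\zeta}$.

Expand the Poisson probabilities in powers of the mean. Terms of degree at most $D$ agree under the two priors, so the two laws of the process are within total variation distance $k\sum_{l>D}(2\lambda)^l/l!$. This tends to zero if $D$ is large enough. Thus $R(n,n^{-\alpha})\ge ca^2$ for large $n$, and $\zeta$ is arbitrary. ∎

## 5. Proofs of Theorems 3.1, 3.3 and 3.4

Lemma 5.1 reduces the problem to finitely supported priors. Lemma 5.2 is the main step. It constructs side information that makes uncontaminated observations nearly independent but hardly changes the predictive density of the contaminated ones. Lemma 5.3 applies this to the parameter.

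**Lemma 5.1.** *Let the action space be finite. For each $\xi$ in an arbitrary index set, let a density $q_\xi$ and a set of acceptable actions be given. Suppose that, for every finitely supported prior, some rule based on $n$ observations from $q_\xi$ has average failure probability at most $\alpha$. Then some randomized rule has failure probability at most $\alpha$ for every $\xi$.*

*Proof.* The randomized rules form a convex, weak-star compact subset of a finite power of $L^\infty(\mu^n)$. Each failure probability is affine and continuous on this set. By the minimax theorem [Fan (1953)], the minimax failure probability equals the supremum of the Bayes failure probabilities over finitely supported priors. It is attained by lower semicontinuity. ∎

We apply the lemma after rounding estimates to an arbitrarily fine finite net, chosen independently of the prior.

Now let $\xi=(p,q,j)$ be a random triple with finitely many values. Here $p\in\mathscr P$, $j\in\{1,\dots,J\}$ is a label, and $H(p,q)\le\eta_j$ for given radii $\eta_j\in(0,2]$. Given $\xi$, let $X_1,X_2,\dots$ be i.i.d. from $q$. Write $X^l=(X_1,\dots,X_l)$.

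**Lemma 5.2.** *Assume* (C1) *and $\log J\le N^2\min_j\eta_j^2$. Let $0<\gamma,\delta\le1$. There are an integer $l\le C\gamma^{-6}\Lambda^2N^2/\delta^2$ and, on an extension of the probability space, a $\sigma$-field $\mathscr F\supset\sigma(X^l,j)$ with the following property. If*
$$\hat q=E(q\mid X^l),\qquad\bar p=E(p\mid\mathscr F),$$
*then with probability at least $1-\gamma$,*
$$H(\bar p,\hat q)\le(1+\delta)\eta_j\qquad\text{and}\qquad\mathrm{TV}\big(E(p^N\mid\mathscr F),\bar p^N\big)\le\gamma . \tag{5.1}$$

*Proof.* Write KL for Kullback–Leibler divergence and $I$ for mutual information. All conditional laws below are given by Bayes' formula. We use $H^2\le\mathrm{KL}$ and the inequality
$$I(Z;\xi)\le E\,\mathrm{KL}(\mathcal L(Z\mid\xi)\,\|\,\nu),$$
valid for every reference law $\nu$, as well as its conditional form. In Steps 1–3 we condition on a value of $j$ and write $\eta=\eta_j$.

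*Step 1: the side information.* Write $p=wq+\rho$ as in (2.3). Given $\xi$ and the $X_i$, let the $B_i$ be independent Bernoulli variables with means $w(X_i)/2$. Put $U_i=X_i$ if $B_i=1$, and otherwise $U_i=*$, an extra symbol. Given $\xi$, let $V_1,V_2,\dots$ be i.i.d. and independent of the preceding variables, with subdensity $\rho/2$ on $\mathscr X$ and the remaining mass at $*$.

Choosing between $U_i$ and $V_i$ by a fair coin gives subdensity $p/4$. Thus the $B_i$ and $V_i$ are deletions and insertions that repair the sample.

For one copy $(X,B,U,V)$ we have three bounds. Comparison with the chi-square divergence gives
$$E\,\mathrm{KL}\big(\mathcal L(B\mid\xi,X)\,\|\,\mathrm{Bernoulli}(\tfrac12)\big)\le E\int(w-1)^2q\le6\eta^2 . \tag{5.2}$$
The reference law $(\mu+\delta_*)/2$ and the inequality $wq\le p$ give
$$I(U;\xi)\le\tfrac12E\int p\log_+p+\log2\le2\Lambda . \tag{5.3}$$
Finally, let $\nu=(\eta^2/8)\mu+(1-\eta^2/8)\delta_*$. Since $\rho\le p$, the Cauchy–Schwarz inequality gives $\int\rho\log_+p\le\sqrt{12}\,\eta\Lambda$. Hence
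$$\mathrm{KL}(\mathcal L(V\mid\xi)\,\|\,\nu)\le\tfrac12\int\rho\log_+p+6\eta^2\log(4/\eta^2)+\eta^2/4\le12\Lambda\eta . \tag{5.4}$$

The bound (5.4) is of order $\eta$ and not $\eta^2$. We compensate by revealing fewer $V_i$ than $B_i$. Set
$$M=24N,\qquad K=152\gamma^{-3},\qquad L=K\Lambda M^2,\qquad S=\lceil KL\Lambda/\delta^2\rceil,$$
and
$$\mathscr F_{abs}=\sigma(j,X^{a+s},B_1,\dots,B_a,V_1,\dots,V_b).$$
We shall average uniformly over the integers $0\le a<\lceil L\rceil$, $0\le b<\lceil L\eta\rceil$ and $0\le s<S$. In this range $a\le L$ and $b\le L\eta$.

*Step 2: approximate independence.* Call a copy of $(X,B,U,V)$ fresh if it is independent of all other variables given $\xi$. For a fresh copy let
$$f(a,b,s)=I(U;\xi\mid\mathscr F_{abs}),\qquad g(a,b,s)=I(V;\xi\mid\mathscr F_{abs}).$$
Conditional independence gives $f=I(U;\xi)-I(U;\mathscr F_{abs})$, and likewise for $g$. So both functions are nonincreasing in each argument, with $0\le f\le2\Lambda$ and $0\le g\le12\Lambda\eta$.

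Take $M$ fresh copies, marked by primes. Let $D_{abs}$ be the divergence of the conditional law of $(U'_1,\dots,U'_M,V'_1,\dots,V'_M)$ given $\mathscr F_{abs}$ from the product of its $2M$ marginals. By the chain rule,
$$ED_{abs}=\sum_{i=1}^MI(U_i';U'_{<i}\mid\mathscr F_{abs})+\sum_{i=1}^MI(V_i';U'_{\le M},V'_{<i}\mid\mathscr F_{abs}).$$
Each term equals the decrease in $f$ or $g$ caused by conditioning also on the variables after the semicolon. Now $U_i'$ is a function of $(X'_i,B_i')$. Up to reordering, adjoining a fresh pair $(X,B)$ increases $a$ by one, and adjoining a fresh $V$ increases $b$ by one. Therefore
$$ED_{abs}\le M\{f(a,b,s)-f(a+M,b,s)\}+M\{g(a,b,s)-g(a+M,b+M,s)\}.$$
Split the last difference at $g(a+M,b,s)$. The sums over $a$ and $b$ telescope, and we obtain
$$\operatorname{ave}ED_{abs}\le M^2\Big(\frac{2\Lambda}L+\frac{12\Lambda\eta}L+\frac{12\Lambda\eta}{L\eta}\Big)\le\frac{38}K . \tag{5.5}$$

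*Step 3: stability of the predictive density.* Let $\bar q=E(q\mid\mathscr F_{abs})$ and $\tilde q=E(q\mid X^{a+s},j)$. With $W=(B_1,\dots,B_a,V_1,\dots,V_b)$,
$$E\,\mathrm{KL}(\bar q\,\|\,\tilde q)=I(X_{a+s+1};W\mid X^{a+s}).$$
Sum over $s$. The chain rule, conditional independence given $\xi$, and the bounds (5.2) and (5.4) yield
$$\begin{aligned}\sum_{s<S}EH^2(\bar q,\tilde q)&\le I(X_{a+1},\dots,X_{a+S};W\mid X^a)\\&\le I(\xi;W\mid X^a)\le6a\eta^2+12b\Lambda\eta\le18L\Lambda\eta^2 .\end{aligned} \tag{5.6}$$

*Step 4: conclusion.* Let $j$ be random again, and put $\hat q=E(q\mid X^{a+s})$. The chain rule also gives
$$\sum_{s<S}EH^2(\tilde q,\hat q)\le\sum_{s<S}I(X_{a+s+1};j\mid X^{a+s})\le\log J\le L\Lambda\min_j\eta_j^2 .$$
Combine this with (5.5) and (5.6), averaging over $b$ conditionally on $j$. We get
$$\operatorname{ave}E\Big\{D_{abs}+\frac{H^2(\bar q,\hat q)}{\delta^2\eta_j^2}\Big\}\le\frac{38}K+\frac{38L\Lambda}{\delta^2S}\le\frac{\gamma^3}2 .$$
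Fix $a$, $s$, and a value $b(j)$ for each label, so that the expectation is at most $\gamma^3/2$. Take $l=a+s$ and $\mathscr F=\mathscr F_{a,b(j),s}$. Then $l$ satisfies the stated bound. With probability at least $1-\gamma$, the expression in braces is at most $\gamma^2/2$. We work on that event.

Joint convexity of $H^2$ gives $H(\bar p,\bar q)\le\eta_j$, and the first part of (5.1) follows.

By Pinsker's inequality, the two laws compared in $D_{abs}$ are within total variation distance $\gamma/2$. Apply the same randomization to both: choose $U_i'$ or $V'_i$ by a fair coin for each $i$, and report the first $N$ results other than $*$, or failure if there are too few. Under both laws the probability of failure is $P\{\mathrm{Bin}(M,1/4)<N\}\le1/2$. Given success, the outputs have laws $E(p^N\mid\mathscr F)$ and $\bar p^N$, respectively. This proves the second part of (5.1). ∎

In the next lemma $d$ is either the distance on $\mathbb R$ or the metric of Theorem 3.3.

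**Lemma 5.3.** *Assume* (C1), (C2) *and $n\ge C\Lambda^2N^2/\delta^2$. Suppose that $\log J\le4N$, that all $\eta_j\ge N^{-1/2}/18$, and that the label determines a piece containing $p$. Suppose also that an estimator $T_0$ based on $37N$ uncontaminated observations has error at most $r$ with probability at least $0.99$ throughout $\mathscr P$.*

*Then there are a finite set $F\subset\mathscr P$, a random $p^*\in F$, and a density $\hat q$ depending measurably on $X^n$ alone, such that with probability at least $0.87$,*
$$H(p^*,\hat q)\le(1+\delta/2)\eta_j\qquad\text{and}\qquad d(\theta(p^*),\theta(p))\le2r . \tag{5.7}$$

*Proof.* Apply Lemma 5.2 with $37N$ for $N$, $\delta/4$ for $\delta$, and $\gamma=0.02$. Its condition on $J$ holds because $(37/18)^2>4$.

The density $\bar p$ ranges over a finite union of compact sets, each consisting of mixtures from one piece. By (C2) and a finite covering, there is an $\mathscr F$-measurable $p^*\in\mathscr P$ with finitely many values such that
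$$H(p^*,\bar p)\le0.011\,\delta N^{-1/2}\le\delta\eta_j/4 .$$
On the event (5.1), the first assertion follows, and
$$\mathrm{TV}\big(E(p^{37N}\mid\mathscr F),(p^*)^{37N}\big)\le0.02+0.011\sqrt{37}<0.09 .$$

Evaluate $T_0$ on a fresh sample from $p$. It is within $r$ of $\theta(p)$ except with probability $0.01$. On (5.1), it is within $r$ of $\theta(p^*)$ except with conditional probability $0.01+0.09$ given $\mathscr F$. The total failure probability is at most $0.02+0.01+0.10=0.13$. ∎

*Proof of Theorem 3.1.* By (2.2) we may assume $\varepsilon>N^{-1/2}/18$. Let $r>R(N,0)$. The median of $37$ independent estimates supplies $T_0$, since $e^{-37/8}<0.01$.

Given a finitely supported prior on the pairs $(p,q)$ with $H(p,q)\le\varepsilon$, label each pair by a piece containing $p$, and take all $\eta_j=\varepsilon$. Apply Lemma 5.3. Estimate $\theta(p)$ by the midrange of
$$\{\theta(p'):\ p'\in F,\ H(p',\hat q)\le(1+\delta)\varepsilon\},$$
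using a fixed value if this set is empty. Its half-range is at most $\omega((1+\delta)\varepsilon)$, and on (5.7) it contains $\theta(p^*)$. So the error is at most $\omega((1+\delta)\varepsilon)+2r$ with probability at least $0.87$. Apply Lemma 5.1 and let $r\downarrow R(N,0)$. ∎

*Proof of Theorem 3.3.* Given several estimates of accuracy $u$, select the first one that is within $2u$ of more than half of them, or the first estimate if there is none. Call it their center. If more than half are within $u$ of the target, the center is within $3u$ of it.

Put $r=R(N,0)+\tau/19$. We first construct an estimator $T_*$ such that, for all $p$ and $q$, with probability at least $0.87$,
$$d(T_*,\theta(p))\le2\omega\big(\max\{3h,\tfrac3{16}N^{-1/2}\}\big)+6r . \tag{5.8}$$

Use the radii $2,1,1/2,\dots$, down to the last one that is at least $N^{-1/2}/16$. Label $(p,q)$ by a piece containing $p$ and by the smallest listed radius $\eta\ge h$. There are at most $e^{3N}$ labels, and $\eta\le\max(2h,N^{-1/2}/8)$. For $R(N,0)<r'<r$, the center of $37$ estimates serves as $T_0$ in Lemma 5.3, with accuracy $3r'$.

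Given a finitely supported prior, report $\theta(p')$, where $p'$ is a member of $F$ nearest to $\hat q$. On (5.7), both $p'$ and $p^*$ are within $3\eta/2$ of $\hat q$, so the error is at most $2\omega(3\eta/2)+6r'$. Lemma 5.1 now gives (5.8). By (2.1), the right side of (5.8) is at most $2\omega(3h)+8r$, and it is at most $8r$ when $Nh^2\le1/256$.

We improve $T_*$ for small $h$ by the method of Lepski (1990). Let $K_i=100\cdot2^i$ and $n_i=\lfloor n/K_i\rfloor$, for those $i\ge0$ with $n_i\ge N$. Put $r_i=R(n_i,0)+\tau/19$. These numbers are nondecreasing in $i$ and at most $r$. Let $T_i$ be the center of $K_i$ estimates of accuracy $r_i$, computed from disjoint blocks of size $n_i$.

If $n_ih^2\le1/256$, each block succeeds with probability at least $11/16$ under $q$. Then $d(T_i,\theta(p))\le3r_i$ except with probability $e^{-0.07K_i}$. These probabilities sum to less than $0.01$.

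Define $T=T_i$ for the smallest $i$ such that
$$d(T_i,T_*)\le11r\qquad\text{and}\qquad d(T_i,T_k)\le6r_k\ \text{ for all }k>i,$$
and $T=T_*$ if there is no such $i$. With probability at least $0.86$, (5.8) and all the applicable bounds on the $T_i$ hold. On that event there are two cases.

If some index has $n_ih^2\le1/256$, let $i$ be the smallest. Then $n_i\ge N_h$, and $i$ satisfies the selection conditions. Hence $d(T,\theta(p))\le9r_i\le9R(N_h,0)+\tau$.

If there is no such index, then $h^{-2}<512N$, because the last $n_i$ is less than $2N$. Hence $N_h=N$. Since always $d(T,T_*)\le11r$, we get $d(T,\theta(p))\le2\omega(3h)+19r$. ∎

*Proof of Theorem 3.4.* The lower bound is Theorem 2.1. For the upper bound, take a finitely supported prior and apply Lemma 5.2 with $J=1$, $\eta_1=\varepsilon$ and $\gamma=0.02$.

Let $\pi$ be the posterior law of $p$ given $\mathscr F$. The last condition of (2.4) holds for $t=\theta(p)$ except with probability $0.2$. Let $G$ be the event that this condition and (5.1) both hold. Then $P(G)\ge0.78$, and on $G$,
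$$(\bar p,\theta(p))\in\mathscr P_N,\qquad H(\bar p,\hat q)\le(1+\delta)\varepsilon .$$

Consider the finite set of $t$ with $P(G,\ \theta(p)=t\mid X^l)>0$. Since $\hat q$ depends only on $X^l$, this set almost surely has half-range at most $\omega_N((1+\delta)\varepsilon)$. It contains $\theta(p)$ almost surely on $G$. Use its midrange as the estimate, or a fixed value if it is empty, and apply Lemma 5.1. ∎
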